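# Dynamic PageRank on Bounded-Degree Graphs: The Exact Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of explicitly maintaining an approximate PageRank vector of a directed graph that undergoes only edge insertions or only edge deletions. Jayaram, Łącki, Mitrović, Onak and Sankowski (2024) proved strong lower bounds for this problem, using graphs of polynomial degree, and asked whether restricted graph classes avoid them. We answer this question for bounded degrees. For every constant jump probability, every constant out-degree bound and every in-degree bound (constant or infinite), we determine the optimal amortized update time up to subpolynomial factors.

The answer depends on two explicit constants $\rho,\theta<1$. Between the trivial bounds $1$ and $n$, the update time is $(1/\alpha)^{\theta/(1-\theta\rho)}$ for additive ($L_1$) error $\alpha$, and $(n^\rho/(c^2-1))^\theta$ for multiplicative factor $c$. The lower bounds are unconditional. The matching algorithms are deterministic, except that for superconstant $c$ we use randomization against an oblivious adversary.

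For example, with damping factor $0.85$ and all in- and out-degrees at most two, a constant-factor approximation costs $n^{0.36\ldots}$ time per update. ForwardPush attains this exponent.

## 1 Introduction

PageRank [BP98] ranks the vertices of a directed graph by the stationary distribution $\pi$ of a random walk. In each step the walk jumps to a uniformly random vertex with probability $\epsilon$, and follows a random outgoing edge with probability $\beta=1-\epsilon$. We consider algorithms that maintain an estimate $\tilde\pi$ *explicitly*: all $n$ coordinates are stored in memory after every update. The updates are either all insertions (the *incremental* setting) or all deletions (the *decremental* setting).

We use two notions of accuracy. The estimate is an *additive $\alpha$ approximation* if $\|\tilde\pi-\pi\|_1\le\alpha$. It is a *factor-$c$ approximation* if $\pi_v/c\le\tilde\pi_v\le c\pi_v$ for every $v$.

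Bahmani, Chowdhury and Goel [BCG10] showed that stored random walks are cheap to maintain when edges arrive in random order. For adversarial orders, Jayaram et al. [JŁMOS24] proved that the amortized cost of additive approximation is $(1/\alpha)^{\Theta(\log\log n)}$, provided $\alpha$ is not too small. They also proved that a factor-$2$ approximation costs $\Omega(n^{1-\delta})$ for every $\delta>0$.

Large degrees play three roles in their hard instances. A vertex of in-degree $n/4$ collects probability mass, large bundles of parallel edges steer it, and large stars distribute it. They leave open whether the bounds can be bypassed on restricted graph classes. We determine how much can be gained by bounding the degrees.

### 1.1 Our contributions

Fix $\epsilon\in(0,1)$, an integer $\Delta\ge2$, and $D\in\{2,3,\ldots,\infty\}$. A *$(D,\Delta)$-instance* is an incremental or decremental sequence of $n$-vertex graphs with in-degrees at most $D$ and out-degrees between $1$ and $\Delta$. It has $O(n)$ updates. We state total running times, including preprocessing, and divide by $n$ to obtain amortized times.

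For real numbers $1\le q<s$, define

$$
a_y=y^s-(y-1)^s,\qquad Z=\sum_{y=1}^{\Delta}a_y^{-q/(s-q)},\qquad \Gamma(s,q)=D^{1-1/q}\,Z^{1/q-1/s}.
$$

If $D=\infty$, only $q=1$ is allowed, and $D^0=1$. With $d=\min\{D,\Delta\}$, our exponents are

$$
\rho=\inf\{1/s:\ \beta\,\Gamma(s,q)<1\text{ for some }q\},\qquad
\theta=\frac{\ln d}{\ln(d/\beta)},\qquad
\gamma=\frac{\theta}{1-\theta\rho}.
$$

The following rounded values are for $\epsilon=0.15$.

| $(D,\Delta)$ | $(\ge2,\,2)$ | $(2,3)$ | $(2,10)$ | $(\ge3,\,3)$ | $(\ge10,\,10)$ |
|---|---|---|---|---|---|
| $\theta\rho$ (constant factor) | 0.37 | 0.47 | 0.50 | 0.52 | 0.71 |
| $\gamma$ (additive) | 1.28 | 1.52 | 1.63 | 1.82 | 3.20 |

Below, $\delta>0$ and $C>0$ are arbitrary constants, and hidden constants depend only on $\epsilon,D,\Delta,\delta,C$. Each statement holds in both the incremental and the decremental setting.

The lower bounds count changes to $\tilde\pi$ and use no parallel edges. They apply even if the update sequence is known in advance. They also hold in expectation for randomized algorithms that are correct at each time with probability at least $2/3$.

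#### 1.1.1 Additive Approximation

**Theorem 1.1.** *Let $n^{-C}\le\alpha\le1/2$ and $U=\min\{n,(1/\alpha)^\gamma\}$. Consider explicitly maintaining an additive $\alpha$ approximation on $(D,\Delta)$-instances.*

*(a) Every algorithm needs $\Omega(nU^{1-\delta})$ total time on some instance.*

*(b) There is a deterministic algorithm with total time $O(nU^{1+\delta})$.*

Thus the exponent $\Theta(\log\log n)$ of [JŁMOS24] becomes exactly $\gamma$. The algorithm maintains a few steps of power iteration on top of a snapshot that it occasionally recomputes.

#### 1.1.2 Multiplicative Approximation

**Theorem 1.2.** *Let $c\ge1+n^{-C}$ and*

$$
F=\min\Big\{n,\ \max\Big\{1,\ \Big(\frac{n^\rho}{c^2-1}\Big)^{\theta}\Big\}\Big\}.
$$

*Consider explicitly maintaining a factor-$c$ approximation on $(D,\Delta)$-instances.*

*(a) Every algorithm needs $\Omega(n^{1-\delta}F)$ total time on some instance.*

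*(b) There is an algorithm with total time $O(n^{1+\delta}F)$. For $c\le3$ it is deterministic. For $c>3$ the time bound holds in expectation, and the algorithm is correct with high probability against an oblivious adversary.*

For every constant $c>1$, the optimal amortized time is therefore $n^{\theta\rho\pm o(1)}$. It is attained by ForwardPush, which [JŁMOS24] showed to be far from optimal for additive approximation on general graphs.

Let $H_\Delta=1+1/2+\dots+1/\Delta$.

**Corollary 1.3.** *For $D\ge\Delta$ the exponents do not depend on $D$, and the following hold.*

*(a) Constant-factor approximation takes $n^{o(1)}$ amortized time if $\beta H_\Delta\le1$, and requires $n^{\Omega(1)}$ amortized time otherwise.*

*(b) As $\Delta\to\infty$, we have $1-\theta\rho=(1+o(1))\ln(1/\beta)/\ln\ln\Delta$.*

*(c) For every $\delta>0$ there is a constant $\Delta$ such that, for all $c\ge2$, explicitly maintaining a factor-$c$ approximation on $(\Delta,\Delta)$-instances requires $\Omega(n^{2-\delta}/c^2)$ total time.*

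Part (c) extends the multiplicative lower bound of [JŁMOS24] to constant degrees and to polynomial approximation factors. It gives a polynomial amortized bound for all $c\le n^{1/2-\delta}$. This range is essentially the largest possible, since the fixed estimate $\tilde\pi_v=\sqrt{\epsilon/n}$ has factor $\sqrt{n/\epsilon}$.

Our lower bounds do not cover data structures that compute coordinates only on request.

### 1.2 Related Work

The closest earlier result for bounded out-degree is due to Lofgren [Lof14]. When $\beta H_\Delta>1$, he showed that the particular algorithm of [BCG10] needs amortized time $\Omega(n^{\log_\Delta(\beta H_\Delta)})$. His instance is a $\Delta$-ary tree whose root has linear in-degree. The condition in Corollary 1.3(a) thus appears in his work, as a sufficient condition for one algorithm to be slow. The plan of collecting, steering and distributing mass to force output changes comes from [JŁMOS24].

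ForwardPush was developed in [ACL06] and made dynamic by Zhang, Lofgren and Goel [ZLG16]. Boldi and Vigna [BV11] relate its static convergence to path counts. Recent dynamic results give guarantees of other kinds. Banihashem et al. [BHJLM26] treat undirected graphs with degree-normalized error. Haeupler and Paramonov [HP26] bound the estimates in terms of past PageRank values, against an adaptive adversary. Thorup, Wang, Wei and Yang [TWWY25] obtain tight degree-dependent bounds for the static estimation of one coordinate. They round propagated mass randomly, as we do in Section 6.2.

Our treatment of $\rho$ borrows two ideas from coding with feedback. View the current time as a message, the out-degree of a vertex as a channel input, and the edge taken by the walk as the channel output. Lemma 4.1 with $q=1$ is then an analogue of Arimoto's converse [Ari73, PV10]. The quantile splitting in Lemma 3.1 is a tilted form of Horstein's scheme [Hor63]. Our proofs do not rely on results from these papers.

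### 1.3 Organization of the Paper

Section 2 fixes notation and derives Corollary 1.3 from Theorem 1.2. Section 3 proves both lower bounds from one construction. Section 4 bounds the mass that an update sequence can move. Sections 5 and 6 use this bound to analyze the additive and multiplicative algorithms.

## 2 Preliminaries

As in [JŁMOS24], every vertex has an outgoing edge at all times. Self-loops are allowed and count toward both degrees. Arithmetic operations have unit cost.

Let $P$ be the transition matrix of the walk without jumps, and let $\deg(u)$ be the out-degree of $u$. We work with the *mass* $\mu=(n/\epsilon)\pi$, a row vector satisfying

$$
\mu=\mathbf 1+\beta\mu P=\sum_{k\ge0}\mathbf 1(\beta P)^k .
$$

In words, each vertex creates one unit and divides a $\beta$ fraction of all its mass equally among its outgoing edges. This rule also defines mass in an acyclic graph with sinks. In an instance, $\mu(v)\ge1$ and $\|\mu\|_1=n/\epsilon$.

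The *residual* of a vector $x$ is $r=\mathbf 1+\beta xP-x$. It satisfies

$$
\mu-x=\sum_{k\ge0}r(\beta P)^k. \tag{1}
$$

The next lemma explains the quantity $Z$.

**Lemma 2.1.** *Let $1\le q<s$. Every $z\in\mathbb R_{\ge0}^\Delta$ satisfies*

$$
\|z\|_q\le Z^{1/q-1/s}\Big(\sum_y a_yz_y^s\Big)^{1/s}.
$$

*Equality holds, with $\sum_y a_yz_y^s=1$, for the strictly decreasing vector $z$ given by*

$$
p_y=a_y^{-q/(s-q)}/Z,\qquad z_y=(p_y/a_y)^{1/s}=Z^{1/q-1/s}p_y^{1/q}. \tag{2}
$$

*Proof.* Apply Hölder's inequality with exponents $s/(s-q)$ and $s/q$ to $\sum_y a_y^{-q/s}(a_yz_y^s)^{q/s}$. The claims about (2) follow by substitution, using $\sum_y p_y=1$ and $1=a_1<a_2<\cdots$. ∎

Since $y^{s-1}\le a_y\le sy^{s-1}$, we have

$$
\big(s^{-1/(s-1)}H_\Delta\big)^{1-1/s}\le\Gamma(s,1)\le H_\Delta^{1-1/s}. \tag{3}
$$

Taking $s$ close to $1$ shows that $\rho<1$.

*Proof of Corollary 1.3 from Theorem 1.2.* Let $z$ be the vector (2) for $q=1$. For $D\ge\Delta$ and every allowed $q$, Lemma 2.1 gives

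$$
\Gamma(s,1)=\|z\|_1\le\Delta^{1-1/q}\|z\|_q\le\Gamma(s,q).
$$

So only $q=1$ matters, and the exponents are independent of $D$.

By (3), $\Gamma(s,1)<H_\Delta$ and $\Gamma(s,1)\to H_\Delta$ as $s\to\infty$. Hence $\rho=0$ exactly when $\beta H_\Delta\le1$, which proves (a).

For large $\Delta$, inequality (3) and $s^{1/(s-1)}\le e$ give

$$
\frac{\ln(1/\beta)}{\ln H_\Delta}\le1-\rho\le\frac{\ln(1/\beta)}{\ln H_\Delta-1}.
$$

Together with $1-\theta=O(1/\ln\Delta)$, this proves (b). Part (c) follows from (b) and $F\ge n^{\theta\rho}/c^2$. ∎

## 3 Lower Bounds

We describe incremental instances. Reversing them forces the same changes in the decremental setting. The main task is to give almost $n$ different vertices a mass of almost $n^\rho$, each at its own time. We then let each of them release its mass onto many other vertices.

A *growing graph* is an acyclic graph $S$ without parallel edges and with out-degrees at most $\Delta$, together with spanning subgraphs $S^1\subseteq S^2\subseteq\dots\subseteq S$, called *stages*. Every non-sink of $S$ must have an outgoing edge in $S^1$. The *weight* of a path with $k$ edges is $d^{-k}$.

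A *$(T,\sigma)$-switch* is a growing graph with $T$ stages, a *root* of in-degree zero, and distinct sinks $o_1,\dots,o_T$, called *exits*, such that:

1. In stage $t$, one unit of mass created at the root contributes at least $T^{\sigma-1}$ to $o_t$.
2. The paths in $S$ from the root to the exits have total weight at most $1$.

A switch may have large in-degrees. Condition 2 will allow us to reduce them to $d$.

**Lemma 3.1.** *If $0<\sigma<\rho$, then a $(T,\sigma)$-switch exists for some $T\ge2$.*

*Proof.* **Parameters.** Fix $s$ with $\sigma<1/s<\rho$. Then $\beta\Gamma(s,q)\ge1$ for every allowed $q$.

Consider the distribution $p$ in (2), with entropy $\operatorname{Ent}(p)=-\sum_y p_y\ln p_y$. If $q=1$ gives $\operatorname{Ent}(p)\le\ln d$, take $q=1$. Otherwise $d=D<\Delta$. The entropy is continuous in $q$ and tends to $0$ as $q\uparrow s$, so we can take $q$ with $\operatorname{Ent}(p)=\ln D$. In both cases, (2) gives

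$$
\sum_y p_y\ln(z_y/p_y)=(1/q-1/s)\ln Z+(1-1/q)\operatorname{Ent}(p)=\ln\Gamma(s,q).
$$

Consequently, for $Y\sim p$,

$$
\mathbb E\ln(\beta z_Y/p_Y)\ge0,\qquad \mathbb E\ln(d\,p_Y)\ge0. \tag{4}
$$

Put $Q_j=j^s(z_j^s-z_{j+1}^s)$, where $z_{\Delta+1}=0$. Then

$$
Q_j>0,\qquad \sum_jQ_j=\sum_ya_yz_y^s=1,\qquad \sum_{j\ge y}Q_jj^{-s}=z_y^s.
$$

Let $C_0=2+2/\ln(1/\beta)$. Choose $\eta>0$ with $C_0\eta<1/s-\sigma$, and put $\kappa=(1-e^{-\eta})\min_jQ_j$. Finally, let $M$ be a sufficiently large integer and $K=\lceil\log_{1/\beta}M\rceil$.

**The tree.** We build a tree with $M$ stages, starting from the root. The *profile* of a vertex is the vector $f\in\mathbb R_{\ge0}^M$ whose $t$-th entry is the contribution of the root's unit to that vertex in stage $t$. The root has the all-ones profile. A profile is *flat* if $\max_tf_t^s\le\kappa\|f\|_s^s$.

A vertex becomes a leaf if its depth is $K$ or its profile is not flat. Any other vertex gets $\Delta$ children, whose edges we schedule as follows.

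Divide the stages into consecutive intervals $I_1,\dots,I_\Delta$. For $j<\Delta$, end $I_j$ when the prefix sum of $f_t^s/\|f\|_s^s$ first reaches $Q_1+\dots+Q_j$. Each overshoot is less than $\kappa$, so

$$
\sum_{t\in I_j}f_t^s\ge(Q_j-\kappa)\|f\|_s^s\ge e^{-\eta}Q_j\|f\|_s^s.
$$

During $I_j$, the vertex has edges to its first $j$ children. The profile $f'$ of child $y$ therefore satisfies $\|f'\|_s^s=\beta^s\sum_{j\ge y}j^{-s}\sum_{t\in I_j}f_t^s$, which implies

$$
\|f'\|_s\ge e^{-\eta}\beta z_y\|f\|_s. \tag{5}
$$

**Good leaves.** For a leaf $\ell$ reached through children $y_1,\dots,y_k$, let $f^\ell$ be its profile and let $p(\ell)=\prod_ip_{y_i}$. This is a probability distribution on the leaves. Call $\ell$ *typical* if

$$
\sum_{i\le k}\ln(\beta z_{y_i}/p_{y_i})\ge-\eta K
\quad\text{and}\quad
\sum_{i\le k}\ln(d\,p_{y_i})\ge-\eta K.
$$

Draw $y_1,\dots,y_K$ independently from $p$. By (4) and Hoeffding's inequality, the probability that some prefix violates one of these conditions is at most $2Ke^{-\Omega(\eta^2K)}\le1/4$. So typical leaves have total probability at least $3/4$. By (5), a typical leaf of depth $k$ satisfies

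$$
\|f^\ell\|_s\ge e^{-2\eta K}M^{1/s}p(\ell),\qquad d^{-k}\le e^{\eta K}p(\ell). \tag{6}
$$

In each stage, the root's unit contributes at most $\beta^K$ to depth $K$. Hence the leaves of depth $K$ satisfy $\sum_\ell\|f^\ell\|_s\le\sum_\ell\|f^\ell\|_1\le M\beta^K\le1$. By (6), the typical ones among them have total probability at most $e^{2\eta K}M^{-1/s}\le1/4$.

Call the remaining typical leaves *good*. They have total probability at least $1/2$, and their profiles are not flat. Therefore

$$
\sum_{\ell\text{ good}}\max_tf^\ell_t\ge\tfrac12\kappa^{1/s}e^{-2\eta K}M^{1/s}.
$$

**The exits.** Add sinks $o_1,\dots,o_M$. Connect each good leaf $\ell$ to one sink $o_t$, where $t$ maximizes $f^\ell_t$. Use a private path of $b=\lceil2\eta K\rceil$ edges, present in all stages. By (6), the paths from the root to these sinks have total weight at most $d^{-b}e^{\eta K}\le1$.

Let $x_t\le1$ be the root's contribution to $o_t$ in stage $t$. For large $M$,

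$$
\sum_tx_t\ge\tfrac12\kappa^{1/s}\beta^be^{-2\eta K}M^{1/s}
=\Omega(M^{1/s-C_0\eta})>\frac{M^\sigma}{\sigma}\ge\sum_{j=1}^Mj^{\sigma-1}.
$$

So for some $T$, the $T$-th largest $x_t$ exceeds $T^{\sigma-1}$. Since $x_t\le1$, we have $T\ge2$. Keep the $T$ stages with the largest $x_t$, in their original order, and take their sinks as exits. ∎

**Lemma 3.2.** *For every $\eta\in(0,1)$ and all sufficiently large $n$, there is a growing graph with at most $n$ vertices and in-degrees at most $d$ that has the following property. There are $\lceil n^{1-\eta}\rceil$ sinks, called gates, each of which has mass at least $n^{\rho-\eta}$ in some stage.*

*Proof.* If $\rho\le\eta$, isolated vertices suffice. Otherwise let $\sigma=\rho-\eta/2$, and fix a $(T_0,\sigma)$-switch from Lemma 3.1. Its size is a constant.

**Composition.** Given a $(T,\sigma)$-switch and a $(T',\sigma)$-switch, identify each exit of the first with the root of a fresh copy of the second. Order the stages $(i,j)$ lexicographically. In stage $(i,j)$, the first switch is in stage $i$ and the $i$-th copy is in stage $j$. Earlier copies are in their last stage, and later copies are in their first.

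These stages are nested. Contributions and path weights multiply, so the result is a $(TT',\sigma)$-switch. Composing $k$ levels of the fixed switch gives a $(T,\sigma)$-switch $S$ with $T=T_0^k$ exits and $O(T)$ vertices.

The paths starting at any one vertex of $S$, including the empty path, have total weight $O(k)$. To see this, let $C_1$ be the number of paths in the fixed switch. By condition 2, the paths from the root of a copy that end in any one level have total weight at most $C_1$. So all paths from such a root have total weight at most $kC_1$. For an arbitrary starting vertex, the bound is $C_1+C_1\cdot kC_1$.

**Reducing in-degrees.** Replace each vertex $v$ by $n_v$ clones, in topological order. The root gets $T$ clones. For every other $v$, set

$$
n_v=\Big\lceil\frac1d\sum_{uv\in S}n_u\Big\rceil .
$$

For each edge $uv$, give every clone of $u$ an edge to one clone of $v$, present in the same stages as $uv$. Distribute these edges so that each clone of $v$ receives at most $d$ of them. This preserves out-degrees in every stage and creates no parallel edges.

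Unrolling $n_v\le1+\frac1d\sum_{uv}n_u$ and applying the bound on path weights gives

$$
\sum_vn_v\le(T+|V(S)|)\cdot O(k)=O(T\log T).
$$

Hence at least half of the exits have $O(\log T)$ clones each.

By induction in topological order, the root clones together contribute to the clones of $v$ exactly $T$ times what the root contributes to $v$ in $S$. In stage $t$, the clones of $o_t$ thus have total mass at least $T^\sigma$. So at least $T/2$ distinct sinks reach mass $\Omega(T^\sigma/\log T)$. Choosing $k$ with $T=\Theta(n/\log^2n)$ proves the lemma. ∎

**The Graph.** Our instances combine graphs from Lemma 3.2 with butterflies. A *butterfly of width $N=d^h$* has layers $0,\dots,h$, each a copy of $\{1,\dots,d\}^h$. A string in layer $i-1$ has edges to the $d$ strings in layer $i$ that agree with it outside position $i$. We call the vertices of layer $0$ *entries* and those of layer $h$ *targets*.

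There is exactly one path from each entry to each target. One unit at an entry therefore contributes $(\beta/d)^h=N^{-1/\theta}$ to every target. The mass created inside the butterfly is also shared equally, so all its targets always have the same mass.

Finally, give every sink, including the gates and targets, an edge to a private new vertex with a self-loop. Pad the graph to $n$ vertices with isolated self-loops.

**Update Sequence.** Start in the first stage, and pass through the stages by inserting edges one at a time. When a gate $g$ reaches the stage promised by Lemma 3.2, *open* it by inserting an edge from $g$ to a previously unused entry of a butterfly. This raises the mass of every target of that butterfly by

$$
\tfrac12\,\beta\,\mu(g)\,N^{-1/\theta}. \tag{7}
$$

Opening a gate does not affect the mass of any gate. The resulting sequence is a $(d,\Delta)$-instance, and hence a $(D,\Delta)$-instance.

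Both proofs below exhibit disjoint time intervals in which many coordinates must change if the estimates at the two ends are correct. A randomized algorithm is correct at both ends with probability at least $1/3$, so the bounds also hold in expectation.

### 3.1 Lower Bound for Additive Approximation

*Proof of Theorem 1.1(a).* Writing the initial vector takes $\Omega(n)$ time, so we may assume that $U$ exceeds a large constant. Assume $\delta<1$ and put $\zeta=\delta/3$. Choose $\eta\in(0,\zeta]$ with $(1-\zeta)(1/\gamma+2\eta)\le1/\gamma$. Let $N=d^h$ be the largest power of $d$ not exceeding $U^{1-\zeta}$. Then

$$
N^{1/\gamma+2\eta}\le U^{1/\gamma}\le1/\alpha.
$$

A *block* consists of the graph of Lemma 3.2, with $N$ in place of $n$, and one butterfly of width $N$. The butterfly has enough entries for all the gates. Including the private vertices, a block has at most $(h+4)N\le n$ vertices.

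Take $\lfloor n/((h+4)N)\rfloor$ identical blocks and advance them through the stages together. They contain $R=\Omega(n/h)$ targets. A *round* opens the same gate in every block.

Since $1/\gamma=1/\theta-\rho$, formula (7) shows that a round raises the PageRank of every target by the same amount

$$
\tau=\Omega(N^{-1/\gamma-\eta}/n)=\Omega(\alpha N^\eta/n).
$$

As $N$ is large, $R\tau\ge4\alpha$.

A target whose estimate does not change contributes at least $\tau$ to the sum of the $L_1$ errors before and after the round. That sum is at most $2\alpha$, so at least $R/2$ estimates change. Over all rounds, there are $\Omega(nN^{1-\eta}/h)=\Omega(nU^{1-\delta})$ changes. ∎

### 3.2 Lower Bound for Multiplicative Approximation

*Proof of Theorem 1.2(a).* Assume that $\delta<1$ and that $n$ is large. Put $\eta=\delta/3$ and $\lambda=c^2-1$. If $F<n^{2\eta}$, the trivial $\Omega(n)$ bound suffices. Otherwise, let $N=d^h$ be the largest power of $d$ not exceeding $n^{-2\eta}F$. Then $N^{1/\theta}\le n^{\rho-2\eta}/\lambda$.

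Use one graph from Lemma 3.2, with $\lfloor n/4\rfloor$ in place of $n$, and $\lfloor n/(2(h+2)N)\rfloor$ butterflies of width $N$. The butterflies have $\Omega(n/\log n)$ entries in total, while there are only $\Theta(n^{1-\eta})$ gates. So at every moment, at least half of the butterflies have an unused entry.

These butterflies contain $\Omega(n/\log n)$ targets, and the whole graph has mass $n/\epsilon$. Hence one of them has mass $O(\log n)$ per target. Open each gate into such a butterfly. This choice depends only on the graph.

By (7), each of the $N$ targets gains mass $\Omega(n^{\rho-\eta}N^{-1/\theta})=\Omega(\lambda n^\eta)$. Its PageRank is therefore multiplied by

$$
1+\Omega(\lambda n^\eta/\log n)>1+\lambda=c^2.
$$

No number is a factor-$c$ approximation both before and after this insertion, so all $N$ estimates change. The total number of changes is $\Omega(n^{1-\eta}N)=\Omega(n^{1-\delta}F)$. ∎

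## 4 Bounding the Mass Moved by an Update Sequence

Let $G_0,\dots,G_m$ be a $(D,\Delta)$-instance, with transition matrices $P_t$, masses $\mu_t$ and out-degrees $\deg_t$. We now show that the exponent $\rho$ in Lemma 3.2 cannot be increased.

**Lemma 4.1.** *For every fixed $\sigma>\rho$ and every nonempty set $I$ of times,*

$$
\sum_v\max_{t\in I}\mu_t(v)=O(n|I|^\sigma).
$$

*Proof.* Choose $s,q$ with $1/s<\sigma$ and $\beta\Gamma(s,q)<1$. Reversing time if necessary, assume that the instance is incremental. Define

$$
X_k(v)=\big((\mathbf 1(\beta P_t)^k)_v\big)_{t\in I},\qquad
\Phi_k=\Big(\sum_v\|X_k(v)\|_s^q\Big)^{1/q}.
$$

Then $\Phi_0=n^{1/q}|I|^{1/s}$.

Fix $k$ and a vertex $u$. Number the edges leaving $u$ as $e_1,e_2,\dots$ in order of appearance. For $t\in I$, let $f^{e_y}_t=X_k(u)_t/\deg_t(u)$ if $y\le\deg_t(u)$, and let $f^{e_y}_t=0$ otherwise. Because $a_1+\dots+a_j=j^s$,

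$$
\sum_ya_y\|f^{e_y}\|_s^s=\|X_k(u)\|_s^s.
$$

Lemma 2.1 now gives

$$
\sum_{e\text{ leaving }u}\|f^e\|_s^q\le Z^{1-q/s}\|X_k(u)\|_s^q.
$$

On the other hand, $X_{k+1}(v)=\beta\sum_{e\text{ entering }v}f^e$. The triangle inequality and the in-degree bound imply

$$
\|X_{k+1}(v)\|_s^q\le\beta^qD^{q-1}\sum_{e\text{ entering }v}\|f^e\|_s^q.
$$

Summing over all vertices yields $\Phi_{k+1}\le\beta\Gamma(s,q)\Phi_k$. Therefore

$$
\sum_v\max_{t\in I}\mu_t(v)\le\sum_k\sum_v\|X_k(v)\|_s
\le n^{1-1/q}\sum_k\Phi_k\le\frac{n|I|^{1/s}}{1-\beta\Gamma(s,q)}. \qquad ∎
$$

Let $G^*$ be the largest graph of the instance, and let $u_t$ be the tail of the edge changed by update $t$. Let $w_h(u)$ count the walks in $G^*$ that start at $u$ and have fewer than $h$ edges. Thus $w_0=0$ and $w_{h+1}(u)=1+\sum_{uv\in G^*}w_h(v)$.

There are at most $nd^i$ walks of length $i$, as one sees by counting them from their first or from their last vertex. Hence $\sum_uw_h(u)\le nd^h$. Each vertex is the tail of fewer than $\Delta$ updates. Together with Lemma 4.1, this gives, for every $h\ge0$ and fixed $\sigma>\rho$,

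$$
\sum_tw_{h+1}(u_t)=O(nd^h),\qquad \sum_t\mu_{t-1}(u_t)=O(n^{1+\sigma}). \tag{8}
$$

## 5 An Almost Optimal Algorithm for Additive Approximation

Recomputing by power iteration after every update takes $O(n^2\log n)$ total time, which settles the case $U=n$. In the remaining case, we use the fact that $h$ steps of power iteration reduce the error of an outdated snapshot by a factor $\beta^h$.

Fix $\sigma\in(\rho,1)$. Let $N=d^h$ be the smallest power of $d$ with $N^{1/\theta-\sigma}\ge1/\alpha$, and let $K=\lceil\log_{1/\beta}(2/\alpha)\rceil$.

> **Algorithm 1.**
>
> 1. To start an *epoch*, compute the snapshot $x=\sum_{k<K}\mathbf 1(\beta P)^k$ in the current graph and set $B=0$.
> 2. During the epoch, maintain $x^{(0)}=x$ and $x^{(i+1)}=\mathbf 1+\beta x^{(i)}P$ for $i<h$, where $P$ is the current matrix.
> 3. On an update with tail $u$, add $x_u$ to $B$. If $B>\alpha n\beta^{-h}/4$, start a new epoch.
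> 4. Report $\tilde\pi=(\epsilon/n)x^{(h)}$.

*Proof of Theorem 1.1(b).* **Accuracy.** At the start of an epoch, the residual $r$ of $x$ satisfies $\|r\|_1=\beta^Kn\le\alpha n/2$. An update with tail $u$ changes $r$ by at most $2x_u$ in $L_1$. So $\|r\|_1\le\alpha n/2+2B$ throughout the epoch. Since $\mu-x^{(h)}=(\mu-x)(\beta P)^h$, equation (1) gives

$$
\|\pi-\tilde\pi\|_1\le\beta^h\|r\|_1/n\le\alpha.
$$

**Work within epochs.** An update with tail $u$ changes $x^{(i)}$ only at vertices within distance $i$ of $u$ in $G^*$. Propagating the differences along outgoing edges, one level at a time, costs $O(\sum_{i\le h}w_{i+1}(u))$. By (8), the total is $O(nN)$.

**Number of epochs.** Suppose that $T\ge1$ epochs are completed, and let $I$ be the set of their starting times. Every snapshot is coordinatewise at most the mass vector at the time it is taken. Summing the final values of $B$ and applying Lemma 4.1, we get

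$$
T\alpha n\beta^{-h}/4\le\Delta\sum_v\max_{t\in I}\mu_t(v)=O(nT^\sigma).
$$

Now $\beta^h/\alpha=N^{1-1/\theta}/\alpha\le N^{1-\sigma}$, so $T=O(N)$.

Starting an epoch costs $O(n(K+h))=O(n\log(1/\alpha))$. The total time is therefore

$$
O\big(n\,(1/\alpha)^{\theta/(1-\theta\sigma)}\log(1/\alpha)\big).
$$

Taking $\sigma$ close enough to $\rho$ completes the proof. ∎

## 6 Almost Optimal Algorithms for Multiplicative Approximation

We now prove Theorem 1.2(b). Recomputing after each update again settles the case $F=n$. Otherwise we use one of two algorithms, depending on $c$. Both analyses end with the estimate

$$
\min_{h\ge0}\,(d^h+\beta^hR)=O(1+R^\theta)\qquad(R>0), \tag{9}
$$

which follows by taking the least integer $h\ge0$ with $(d/\beta)^h\ge R$.

### 6.1 Small Factors: ForwardPush

Let $c\le3$ and $\alpha=1-1/c$, so that $\alpha\ge(c^2-1)/12$. Since out-degrees are bounded, we can use a simplified form of the algorithm of [ZLG16], with a uniform threshold and direct correction of residuals.

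> **Algorithm 2.** Maintain a vector $x$, initially zero, and its residual $r$.
>
> 1. On an update with tail $u$ that changes $P$ to $P'$, add $\beta x_u(P'_{u,\cdot}-P_{u,\cdot})$ to $r$.
> 2. Initially and after each update, while some $u$ has $|r_u|>\alpha$, *push* $u$. That is, let $\xi=r_u$, add $\xi$ to $x_u$, set $r_u=0$, and then add $\beta\xi/\deg(u)$ to $r_v$ for each edge $uv$.
> 3. Report $\tilde\pi=(\epsilon/n)x$.

**Lemma 6.1.** *Algorithm 2 maintains a factor-$c$ approximation. For every fixed $\sigma>\rho$, its total time is $O(n(n^\sigma/\alpha)^\theta)$.*

*Proof.* When pushing stops, (1) gives $|\mu-x|\le\alpha\mu$ coordinatewise. Since $1-\alpha=1/c$ and $1+\alpha\le c$, the estimate is correct.

With a queue of violating vertices, each push takes $O(1)$ time. To count the pushes, define

$$
\phi_v(\xi)=\min_{h\ge0}\Big\{w_h(v)+\frac{\beta^h|\xi|}{\epsilon\alpha}\Big\},\qquad
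\Psi=\sum_v\phi_v(r_v).
$$

The minimum exists because $w_h(v)\ge h$. As a function of $|\xi|$, each $\phi_v$ is concave, nondecreasing and zero at zero. Hence it is subadditive.

A push at $u$ removes $\phi_u(\xi)$ from $\Psi$ and adds at most $\sum_{uv}\phi_v(\beta\xi/\deg(u))$. There are two cases.

- The minimum defining $\phi_u(\xi)$ is attained at some $h\ge1$. Using $h-1$ in each added term bounds their sum by $\phi_u(\xi)-1$.
- It is attained at $h=0$. Using $0$ in each added term bounds their sum by $\beta|\xi|/(\epsilon\alpha)=\phi_u(\xi)-|\xi|/\alpha<\phi_u(\xi)-1$.

So every push decreases $\Psi\ge0$ by at least $1$.

Fix any $h$. Initially, $\Psi\le nd^h+n\beta^h/(\epsilon\alpha)$. Update $t$ changes residuals only at out-neighbors of $u_t$ in $G^*$, by a total of at most $2|x_{u_t}|\le4\mu_{t-1}(u_t)$. It therefore raises $\Psi$ by at most

$$
w_{h+1}(u_t)+4\beta^h\mu_{t-1}(u_t)/(\epsilon\alpha).
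$$

By (8), there are $O(nd^h+\beta^hn^{1+\sigma}/\alpha)$ pushes. Now apply (9). ∎

### 6.2 Large Factors: Rounded Power Iteration

For $c>3$, we round the mass to a coarse grid after each step of power iteration. The rounding offsets stay fixed, so that a small change rarely propagates. Put

$$
B=c^2/5,\qquad L=\lceil\log_{1/\beta}(2n/\epsilon)\rceil,\qquad A=\epsilon B/(16L).
$$

> **Algorithm 3.** Run $\Theta(\log n)$ independent copies of steps 1 and 2.
>
> 1. At the start, draw independent uniform offsets $\omega_{k,v}\in[0,1)$ for $0\le k<L$ and all $v$.
> 2. Maintain $x_0=\mathbf 1$, $\ \hat x_k(v)=A\lfloor x_k(v)/A+\omega_{k,v}\rfloor$, $\ x_{k+1}=\beta\hat x_kP$, and $\hat\mu=\sum_{k<L}\hat x_k$.
> 3. Let $\nu_v$ be the median of $\hat\mu(v)$ over the copies. Report $\tilde\pi_v=\frac{\epsilon}{n}\cdot\frac2c(\nu_v+B)$.

We use three properties of rounding a fixed number $x\ge0$ in this way. First, $\mathbb E\hat x=x$. Second, $\operatorname{Var}\hat x\le Ax$. Third, two numbers rounded with the same offset satisfy $\mathbb E|\hat x-\hat x'|=|x-x'|$, because rounding is monotone.

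Against an oblivious adversary, the vector $x_k$ at any time depends only on the offsets of levels below $k$. These properties therefore hold at level $k$ conditionally on those offsets. In particular, $\mathbb E\hat x_k=\mathbb Ex_k=\mathbf 1(\beta P)^k$.

**Lemma 6.2.** *Against an oblivious adversary, Algorithm 3 maintains a factor-$c$ approximation with high probability. For every fixed $\sigma>\rho$, its expected total time is $O\big(n(1+(n^\sigma/c^2)^\theta)\log^{O(1)}n\big)$.*

*Proof.* **Accuracy.** Fix a time, a vertex $v$ and one copy. By the choice of $L$, we have $\mu(v)-1/2\le\mathbb E\hat\mu(v)\le\mu(v)$.

Let $g_k(u)=\sum_{i<L-k}((\beta P)^i)_{u,v}$, which is at most $1/\epsilon$. Unrolling the recurrence gives

$$
\hat\mu(v)-\mathbb E\hat\mu(v)=\sum_{k<L}\sum_u\big(\hat x_k(u)-x_k(u)\big)g_k(u).
$$

The rounding errors are martingale differences, and hence uncorrelated. Also, $\sum_u\mathbb E[x_k(u)]g_k(u)\le\mu(v)$ for each $k$. It follows that

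$$
\operatorname{Var}\hat\mu(v)\le\frac A\epsilon\sum_{k<L}\sum_u\mathbb E[x_k(u)]g_k(u)\le\frac{B\mu(v)}{16}.
$$

By Chebyshev's inequality, with probability at least $3/4$ the deviation from the mean is at most $\frac12\sqrt{B\mu(v)}\le(\mu(v)+B)/4$. With high probability, the medians satisfy this bound for all vertices and all times. Since $\mu(v)\ge1$ and $B\ge1$, we then have

$$
\tfrac12\mu(v)\le\tfrac34(\mu(v)+B)-\tfrac12\le\nu_v+B\le\tfrac54(\mu(v)+B)\le\tfrac12c^2\mu(v).
$$

Multiplying by $2\epsilon/(cn)$ proves the approximation guarantee.

**Running time.** Each copy handles an update by propagating differences level by level. This costs $O(L)$, plus $O(1)$ for each changed value $\hat x_k(v)$.

Consider an update with tail $u$, and mark the values after it with primes. Taking absolute values entrywise, let $b=|P'_{u,\cdot}-P_{u,\cdot}|$ and $e_k=\mathbb E|\hat x'_k-\hat x_k|$. Then $\|b\|_1\le2$ and $e_0=0$. The third rounding property gives

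$$
e_{k+1}\le\beta e_kP'+\mathbb E[\hat x_k(u)]\,b,
\qquad\text{and hence}\qquad
\sum_{k<L}e_k\le\mu(u)\sum_{j\ge0}b(\beta P')^j.
$$

Fix any $h$. The terms with $j<h$ are supported on the at most $w_{h+1}(u)$ vertices within distance $h$ of $u$ in $G^*$. The remaining terms have total $L_1$ norm at most $2\beta^h\mu(u)/\epsilon$. A rounded value that changes does so by at least $A$. So the expected number of changed values is at most

$$
L\,w_{h+1}(u)+2\beta^h\mu(u)/(\epsilon A).
$$

By (8), one copy takes expected time $O(Ln(d^h+\beta^hn^\sigma/c^2))$, including initialization. Apply (9). Running all the copies and updating the medians adds a polylogarithmic factor. ∎

Lemmas 6.1 and 6.2, with $\sigma$ sufficiently close to $\rho$, complete the proof of Theorem 1.2(b).
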